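# The Price, in Examples, of Replacing a Learning Algorithm by a Prior

Claude

*Autonomous unpublished manuscript*

The no-free-lunch theorems are usually taken to mean that learning requires a prior over targets. This paper proves a converse: what a learning algorithm achieves can be achieved by Bayes' rule from one fixed prior, with almost no waste of data. For any algorithm there is a prior whose Bayes-optimal algorithm, given $t$ examples, has expected off-training-set error at most $o(1)$ above that of the original algorithm given $t-(\log t)^4$ examples. This holds for every target and at every individual $t$, up to half the size of the input space. It involves no noise assumption, no averaging over training set sizes, and no constant factor in either the error or the number of examples. One prior can match $t$ algorithms at size $t$, and hence eventually every computable algorithm. For the Brier loss, $(\log t)^\kappa$ extra examples suffice for every $\kappa>1$ and for no $\kappa<1$. With no extra examples the converse is false, even for a single algorithm.

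> "Custom, then, is the great guide of human life." David Hume, *An Enquiry Concerning Human Understanding*, Section V.

## 1 Introduction

The no-free-lunch (NFL) theorems of Wolpert (1996) show that, under zero-one loss, all learning algorithms have the same off-training-set (OTS) error on average over targets. The lesson drawn there is that an algorithm can be justified only by a prior over targets to which it is matched. Section 4.6 of that paper observes that users often say their algorithm stands for such a prior, without being able to say which one. (Sterkenburg and Grünwald 2021 examine this lesson critically.)

Is there always such a prior? An algorithm may use cross-validation, boosting or early stopping, and it may be redesigned for each training set size. A Bayesian makes one choice, before seeing any data. If some patterns of success were out of reach of every prior, then inductive bias would be a wider notion than prior belief.

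We answer this question by counting how many additional examples the Bayesian needs.

Section 2 explains why the comparison should be made at individual training set sizes, and why this is difficult. Section 3 gives the formalism.

Section 4 presents the main theorems and constructs the prior. The construction makes the prior deliberately ignorant of a few output values at each scale. The number of examples the Bayesian can use then fluctuates, even when the number supplied is fixed. This turns a bound on an average over sizes into a bound at each size.

Section 5 shows that extra examples are necessary. The proofs are in the appendices.

These are existence results. The priors are not claimed to be efficiently computable, and the constants are large. As in Wolpert's treatment, the sampling distribution is fixed in advance.

**Earlier work.** The closest results are Wald's (1950) complete class theorem and a theorem of Ryabko (2018). Wald's prior depends on the training set size. Ryabko shows, for general stochastic processes, that one prior matches the *cumulative logarithmic* loss of any predictor up to $8\log t+O(\log\log t)$. Cumulative bounds do not control the error at a given size. Indeed, Bayesian mixtures can predict worse than a rival over long stretches (van Erven et al. 2008), and misspecified Bayesian classifiers can fail badly (Grünwald and Langford 2007).

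Lattimore and Hutter (2011) give OTS guarantees for compressible targets. Nakkiran (2021) matches the rates of all time-bounded algorithms, and Bousquet et al. (2022) make learning curves monotone. These last two use validation procedures, which are not Bayesian.

Several ingredients below are borrowed.

- The chain-rule bound for mixtures is classical (Solomonoff 1978; Barron 1998).
- Distributions defined by fixed points appear in Levin (1976) and in Müller and Norets (2016).
- Randomizing the amount of available information, so that a chain rule can be applied, is the idea of Montanari (2008). Here the randomization must be produced by the prior itself.
- Parities are a standard example of abrupt learning (see Gastpar et al. 2024).

## 2 Individual Training Set Sizes

Four considerations determine the form of our theorems.

1. **Averages over sizes hide failures.** Let the inputs be the vectors of $\mathbb F_2^D$. Let the prior put weight $1-1/D$ on a random parity and weight $1/D$ on a uniformly random target, and suppose the target is uniformly random. The expected cumulative excess logarithmic loss is at most $\ln D$. Yet with constant probability the first $D$ inputs form a basis. Exactly one parity then fits, and the Bayesian extrapolates it with near certainty and is wrong half the time. A few more examples end the illusion, but this does not help someone who has only $D$.

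2. **Constant factors lose too much.** Twice a misclassification rate of $1/4$ is chance. For parities, half the required number of examples also gives chance performance.

3. **The prior should not depend on the amount of data.** This is a real restriction. A Bayesian's beliefs at one size are an average of the possible beliefs at the next, whereas a general algorithm obeys no such rule.

4. **Ties must not do the work.** Under the uniform prior and zero-one loss, every algorithm is Bayes-optimal for some way of breaking ties. We require ties to be broken uniformly at random.

## 3 The Formalism

1. The input space $\mathbf X$ has $n$ elements. The output space $\mathbf Y$ is identified with the integers modulo $r\ge2$. A target is a function $\phi:\mathbf X\to\mathbf Y$, and a prior $\alpha$ is a distribution over targets. We write $\log$ for the logarithm to base 2.

2. A training set $d$ of size $m$ consists of $m$ distinct uniformly random inputs, in random order, with their outputs under $\phi$. The test input $q$ is uniform among the remaining inputs. This is Wolpert's noise-free OTS setting with uniform sampling and repeated inputs deleted.

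3. A learning algorithm maps $d$, possibly at random, to a hypothesis $h$, where each $h(q,\cdot)$ is a distribution over $\mathbf Y$. When the true output is $y$, the cost is of one of two kinds:
   - $\sum_a h(q,a)L(a,y)$, for a *loss function* $L:\mathbf Y^2\to[0,1]$ such as zero-one loss;
   - the *Brier loss* $\frac12\|h(q,\cdot)-e_y\|_2^2$, where $e_y$ is the unit vector at $y$.

   The expected cost of algorithm $A$ on target $\phi$ at size $m$ is $R_A(\phi,m)$.

4. Write $\alpha(d,q,y)$ for the prior probability that the target agrees with $d$ and has value $y$ at $q$. For a loss function $L$, the *Bayes-optimal algorithm* guesses uniformly among the $a$ that minimize $\sum_yL(a,y)\alpha(d,q,y)$. For the Brier loss it outputs $\alpha(d,q,\cdot)$, normalized. Its expected cost is $R_\alpha(\phi,m)$.

5. The Bayesian also has an opinion about this cost, namely its posterior expectation $E(C\mid d)$. The average of $E(C\mid d)$ over training sets drawn from $\phi$ is written $\hat R_\alpha(\phi,m)$.

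6. For each $t$ let $\mathcal A_t$ be any set of at most $t$ learning algorithms, the *rivals*. Given an exponent $\kappa$, put
$$b(\phi,t)=\min\{R_A(\phi,m):A\in\mathcal A_t,\ 0\le m\le t-(\log t)^\kappa\},$$
with $b=1$ if the set is empty. The best rival and its best training set size are thus chosen separately for each target.

All implied constants depend only on $\kappa$ and $r$.

## 4 The Converse Theorems

### 4.1 Statements

**Theorem 1.** *Let $\kappa>3$. For every $n$, every loss function $L$ and every choice of rivals, there is a prior $\alpha$ of full support with the following properties. For every target $\phi$ and every $2\le t\le n/2$,*

*(a) $R_\alpha(\phi,t)\le b(\phi,t)+\varepsilon_t$;*

*(b) $\hat R_\alpha(\phi,t)\le b(\phi,t)+\varepsilon_t$;*

*(c) $R_\alpha(\phi,t)\le R_\alpha(\phi,m)+\varepsilon_t$ for all $1\le m\le t$.*

*Here $\varepsilon_t=O((\log t)^{-(\kappa-3)/6})$.*

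By (a), the Bayesian does well wherever a rival does. By (b), the Bayesian also expects to do well there. By (c), more data never hurts appreciably, on any target.

For probabilistic predictions fewer extra examples are needed.

**Theorem 2.** *Let $\kappa>1$ and use the Brier loss. For every $n$ and every choice of rivals, there is a prior $\alpha$ of full support such that, for every $\phi$ and every $2\le t\le n/2$,*
$$R_\alpha(\phi,t)\le b(\phi,t)+O((\log t)^{-(\kappa-1)/5}).$$

Both theorems are trivial for bounded $t$, so from now on $t$ and $n$ are large.

### 4.2 Masks

Put $\gamma=2\kappa/3$ for Theorem 1 and $\gamma=(\kappa-1)/2$ for Theorem 2. Let $s_j=\lceil j^\gamma\rceil$. Choose $j_0\ge3$ so that, for $j\ge j_0$, we have $s_j\ge3$ and the sequence $s_j2^{-j}$ is nonincreasing and at most $1/8$.

The *scales* are the integers $j$ with $j_0\le j\le\log(n/2)$. A size $t\le n/2$ is at scale $j$ if $2^j\le t<2^{j+1}$.

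Number the inputs, and let $W_j$ consist of the first $\lceil s_j2^{-j}n\rceil$ of them. These sets shrink as $j$ grows, and
$$s_j2^{-j}\le |W_j|/n\le 2s_j2^{-j}\le 1/4. \tag{4.1}$$
A training set at scale $j$ therefore has on the order of $s_j$ inputs in $W_j$.

**Lemma 1.** *There is an additive group $G_j$ of at most $r^{9s_j}$ functions $\mathbf X\to\mathbf Y$, all vanishing outside $W_j$, with the following property. Call $S\subseteq W_j$ free if every function $S\to\mathbf Y$ is the restriction of a member of $G_j$. Then a uniformly random subset of $W_j$, of any fixed size at most $8s_j$, is free with probability at least $1-2^{1-s_j}$.*

Let $G=\sum_jG_j$. A prior is *masked* if it is unchanged when any element of $G$ is added to the target. Under a masked prior, outputs observed on a free set say nothing about the target outside $W_j$. At later scales the training inputs in $W_j$ are too numerous to be free, and they become informative.

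Now fix a large scale $j$ and write
$$s=s_j,\quad k=\lceil j^\kappa\rceil,\quad W=W_j,\quad \mathbf X'=\mathbf X\setminus W,\quad j'=\lceil(\log j)^2\rceil,\quad H=\sum_{i\ge j'}G_i.$$
For large $j$ we have $j_0\le j'\le j$ and $32s\le k\le 2^j$. Moreover
$$|W_{j'}|/n=O(1/s),\qquad \ln(|G|/|H|)\le 9j's_{j'}\ln r=j^{o(1)}. \tag{4.2}$$

The *reduced experiment* for a target $\psi$ takes a uniformly random ordering $x_1,x_2,\dots$ of $\mathbf X'$. Its first $u$ inputs, with their outputs under $\psi$, form the training set $F_u$. Its last input is the test input $q$.

The next lemma says that a masked Bayesian with exactly $t$ examples behaves like one with a random number of examples.

**Lemma 2.** *For each $t$ at scale $j$ there is a distribution $a^t$ on $\{t-8s,\dots,t\}$, with $\max_u a^t_u=O(s^{-1/2})$, for which the following holds. Fix $\phi$. Draw $g$ uniformly from $H$ and, independently, $u$ from $a^t$. Put $\psi=\phi+g$. Then each of the following pairs of laws is within $O(1/s)$ in total variation.*

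*(i) For any masked $\alpha$: the law of $(\alpha(d,q,\cdot),\phi(q))$, where $d$ has size $t$ and is drawn from $\phi$, and the law of $(r^{u-t}\alpha(F_u,q,\cdot),\psi(q))$ in the reduced experiment.*

*(ii) The law of $(d,q,\psi(q))$, where $d$ has size $t$ and is drawn from $\psi$, and the law of $(\tilde d,q,\psi(q))$ in the reduced experiment. Here $\tilde d$ is $F_u$ together with $t-u$ distinct random inputs from $W$, given independent uniform outputs, all shuffled.*

The masks destroy little information, and validation makes up the loss.

**Lemma 3.** *For $t$ at scale $j$ and $t-k/2\le u\le t$, there is an algorithm using $F_u$ with the following property. For every $\phi$ and every $g\in H$, its expected cost in the reduced experiment for $\phi+g$ is at most*
$$b(\phi,t)+O\big(\sqrt{js/k}+1/s\big).$$

### 4.3 The Prior

The prior is obtained as a fixed point. For a loss function $L$ the Bayes-optimal guess is discontinuous in the prior, so we first need a continuous substitute. Let
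$$\Omega=\Big\{\omega\in[0,1]^{\mathbf Y}:\sum_y\omega_y\ge r^{-n}/4\Big\}.$$

**Lemma 4.** *For any $L$ there are continuous maps $\sigma_m$, from $\Omega$ to distributions over $\mathbf Y$, with two properties.*

*(i) When the output has distribution proportional to $\omega$, the expected loss of $\sigma_m(\omega)$ is within $1/n$ of the minimum.*

*(ii) Suppose $\alpha(\phi)\ge r^{-n}/2$ for all $\phi$, and let $B$ be the algorithm that guesses $\sigma_m(\alpha(d,q,\cdot))$ at size $m$. Then there is a prior $\alpha^*$ of full support such that, for all $\phi$ and $1\le m\le n/2$,*
$$|R_{\alpha^*}(\phi,m)-R_B(\phi,m)|+|\hat R_{\alpha^*}(\phi,m)-\hat R_\alpha(\phi,m)|=O(n^{-1/2}).$$

For the Brier loss no substitute is needed, and $B$ denotes the Bayes-optimal algorithm itself.

A *complaint* $c$ at scale $j$ is one of the following functions of $(\alpha,\phi)$, for some $t$ at that scale:

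- (a) $R_B(\phi,t)-b(\phi,t)$;
- (b) $\hat R_\alpha(\phi,t)-b(\phi,t)$;
- (c) $R_B(\phi,t)-R_B(\phi,m)$, for some $1\le m\le t$.

For Theorem 2 only type (a) is used. In either case there are $2^{O(j)}$ complaints at scale $j$.

Suppose that for each scale we have a distribution $\mu_j$ over pairs $(c,\phi)$. Let $\bar\mu_j$ be the law of $\phi+g$, where $\phi$ is drawn from $\mu_j$ and $g$ is uniform on $G$. Define
$$\alpha=\sum_jj^{-2}\bar\mu_j+\Big(1-\sum_jj^{-2}\Big)\cdot\text{uniform}. \tag{4.3}$$
This prior is masked. Since $j_0\ge3$, it is everywhere at least $r^{-n}/2$.

**Lemma 5.** *The $\mu_j$ can be chosen so that each is supported on the pairs $(c,\phi)$ that maximize $c(\alpha,\phi)$ at its scale, where $\alpha$ is given by (4.3).*

So the prior is built from the targets on which it does worst. To bound the worst complaint at a scale, it suffices to bound the average complaint under $\mu_j$. Appendices C and D do this.

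### 4.4 Noisy Targets and Continuous Inputs

A noisy target $f$ gives output $y$ at input $x$ with probability $f(x,y)$. Since inputs are not repeated, $f$ acts as a mixture of single-valued targets. Theorems 1 and 2 therefore hold for noisy targets, by averaging.

A little noise in fact removes the need for extra examples. The proof pads the training set, as in sample amplification (Axelrod et al. 2020).

**Corollary 1.** *In the setting of Theorem 1 there is a prior such that*
$$R_\alpha(f,t)\le R_A(f,t)+O(\varepsilon_t)$$
*for all $2\le t\le n/2$, all $A\in\mathcal A_t$, and all $f$ with $\min_{x,y}f(x,y)\ge t^{-1/2}$.*

Because the bounds do not depend on $n$, they also apply to conventional error with independent (IID) sampling.

**Corollary 2.** *Let training and test inputs be independent and uniform on $[0,1]$, and let the rivals be measurable. For every finite $M$ there is a prior for which Theorem 1(a) holds for all measurable noisy targets and all $2\le t\le M$. The constant does not depend on $M$.*

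### 4.5 General Implications

There is no conflict with the NFL theorems. Under zero-one loss our Bayesian and every rival still have the same uniform average error. Large gains on a few targets are paid for by very small losses on many.

Take $\mathcal A_t$ to be the first $t$ entries of a list of all computable learning algorithms. Then, for each input space, one prior matches every entry as soon as $t$ reaches its position in the list. No compressibility of the target is assumed.

In particular, that prior matches cross-validation over any fixed finite collection of computable algorithms. Wolpert points out that no prior justifies cross-validation regardless of the algorithms being compared. Theorem 1 shows that, for a countable supply of algorithms, one prior can nevertheless do the work of cross-validation up to a vanishing error.

## 5 The Need for Extra Examples

A logarithmic number of extra examples is necessary for any learner, Bayesian or not.

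**Theorem 3.** *Let $r=2$, with zero-one or Brier loss. For every large $t$ there are an input space and $t$ rivals with the following property. For any algorithm $A'$ there is a target on which some rival has error $o(1)$ with $t-\lfloor\frac12\log t\rfloor$ examples, while $A'$ with $t$ examples has error at least chance minus $o(1)$. Chance is $1/2$ for zero-one loss and $1/4$ for Brier loss.*

Thus Theorem 2 fails for every $\kappa<1$, and its threshold is sharp.

A non-Bayesian learner can match a single rival at no cost, by copying it. A Bayesian cannot.

**Theorem 4.** *Let $r=2$, with zero-one loss. For every large $m$ there are an input space and an algorithm $A$ such that, for every prior $\alpha$,*
$$R_\alpha(\phi,t)\ge R_A(\phi,t)+1/150$$
*for some target $\phi$ and some $t\in\{m,m+1\}$.*

For zero-one loss, Theorems 1 and 3 place the critical exponent between 1 and 3. We have not determined its value.

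## Appendix A. Proofs of Lemmas 1–3

We use two published facts.

- A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov 1982).
- The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding 1963, Theorem 4).

The second fact has a standard consequence. Take $N$ functions from a finite population to $[0,1]$, and a sample of size $k'$ without replacement. Then
$$E\max(\text{sample mean}-\text{population mean})\le\sqrt{\ln N/(2k')}, \tag{A.1}$$
and the same holds with the difference reversed.

**Proof of Lemma 1.** Give each $x\in W_j$ an independent uniform vector $z_x\in\mathbf Y^{9s_j}$. Let $G_j$ consist of the functions that equal $\langle\theta,z_x\rangle$ on $W_j$ and zero elsewhere, for $\theta\in\mathbf Y^{9s_j}$.

If $S$ is not free, the restrictions to $S$ form a proper subgroup of $\mathbf Y^S$. The vectors $z_x$, $x\in S$, are then linearly dependent modulo some prime $p$ dividing $r$. For $|S|\le8s_j$ this has probability at most $\sum_pp^{|S|-9s_j}\le2^{1-s_j}$.

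Hence some choice of the vectors achieves this bound for a random subset of size $\min(8s_j,|W_j|)$. Subsets of free sets are free, so the same choice works for smaller sizes. QED.

**Proof of Lemma 2.** Condition on $q\notin W$, an event of probability $1-O(1/s)$. The number $V$ of training inputs in $W$ is then hypergeometric. With $\eta=|W|/(n-1)$, its mean is $t\eta$, which lies in $[s,5s]$ by (4.1). Its variance is
$$t\eta(1-\eta)\frac{n-1-t}{n-2}\in[s/3,\,5s].$$
Chebyshev's inequality gives $P(V>8s)=O(1/s)$. The Bernoulli representation gives
$$|Ee^{i\theta V}|\le\exp[-(1-\cos\theta)s/3],$$
so Fourier inversion bounds every point probability by $O(s^{-1/2})$.

Let $a^t$ be the law of $u=t-V$ conditioned on $V\le8s$. Given $V$, the training examples in $\mathbf X'$ and the test input are distributed as $(F_u,q)$. The training inputs in $W$ form an independent uniform subset. By Lemma 1 this subset is free, except with probability $O(1/s)$.

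Suppose it is free. Adding elements of $G_j\subseteq H$ changes the outputs on it arbitrarily and changes nothing on $\mathbf X'$. Those outputs of $\psi$ are therefore uniform and independent of $\psi|_{\mathbf X'}$. This proves (ii). The same invariance, applied to $\alpha$, gives
$$\alpha(d,q,\cdot)=r^{-V}\alpha(F_u,q,\cdot)$$
for a training set $d$ drawn from $\psi$.

To finish (i), let $d^\phi$ and $d^\psi$ be training sets of any size with the same inputs, labeled by $\phi$ and $\psi$. If $q\notin W_{j'}$, then $g(q)=0$. Invariance of $\alpha$ gives
$$\alpha(d^\psi,q,\cdot)=\alpha(d^\phi,q,\cdot),\qquad\psi(q)=\phi(q). \tag{A.2}$$
By (4.2), the event $q\in W_{j'}$ has probability $O(1/s)$. QED.

**Proof of Lemma 3.** Put $M=t-k$, $k'=\lfloor k/2\rfloor$ and $\psi=\phi+g$.

The algorithm draws its own sequence of $M$ distinct uniform inputs from $\mathbf X$. It keeps the entries that lie in $W$, and replaces the others, in order, by $x_1,x_2,\dots$. The result is again a uniform sequence of $M$ distinct inputs.

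It then forms one candidate hypothesis for each choice of:

- a rival $A\in\mathcal A_t$;
- a size $m\le M$;
- an element $g'\in\sum_{j'\le i<j}G_i$;
- a labeling of the kept entries.

To form the candidate, label the replaced entries by $\psi-g'$ and run $A$ on the first $m$ entries. The expected number of kept entries is at most $4s$. So the number $N$ of candidates satisfies $E\ln N=O(js)$.

The algorithm outputs the candidate with the least cost on $x_{M+1},\dots,x_{M+k'}$. These examples belong to $F_u$.

To analyze it, consider the following $k'$ inputs as a second block. The selected candidate has the same expected cost at $q$ as on that block. Condition on $x_1,\dots,x_M$ and on the candidates, and apply (A.1) to both blocks. It follows that the expected test cost is at most the expected validation cost of any one candidate specified before validation, plus
$$2E\sqrt{\ln N/(2k')}=O(\sqrt{js/k}).$$

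We specify that candidate as follows. Take $(A,m)$ attaining $b(\phi,t)$; if there is none, the lemma is trivial. Take $g'$ equal to $g$ on $\mathbf X'$, which is possible because $G_i$ vanishes there for $i\ge j$. Label the kept entries by $\phi$.

This candidate is $A$ applied to a correctly distributed training set from $\phi$. Given that training set, a validation input is uniform on the unseen part of $\mathbf X'$, which has at least $n/4$ elements. Its law is therefore within $O(|W|/n)$ of the OTS test distribution. Also $\psi=\phi$ outside $W_{j'}$. By (4.2), the candidate's expected validation cost is at most $b(\phi,t)+O(1/s)$. QED.

## Appendix B. Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Let $Z\subset\mathbb R^{\mathbf Y}$ be the space of vectors with sum zero. For nonempty $T\subseteq\mathbf X$, regard $Z^{\otimes T}$ as the space of functions on $\mathbf Y^T$ that sum to zero in each coordinate. Draw $\xi_T$ uniformly from its Euclidean ball of radius $\tau_{|T|}$, independently for different $T$. The radii will be chosen below. Put
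$$\alpha^*(\phi)=\alpha(\phi)+\sum_{T\ne\emptyset}r^{|T|-n}\xi_T(\phi|_T).$$
This has total mass 1. Its marginal on a set $T$ is
$$\alpha^*_T=\alpha_T+\xi_T+\sum_{\emptyset\ne U\subsetneq T}r^{|U|-|T|}\xi_U, \tag{B.1}$$
because the terms with $U\not\subseteq T$ sum to zero.

Let $T$ consist of $q$ and the $m$ inputs of $d$. Fix the outputs on $d$, and let $\zeta\in Z$ be the resulting slice of $\xi_T$. It equals $(1-1/r)^{m/2}$ times the orthogonal projection of $\xi_T$ onto an isometric copy of $Z$. So $\zeta$ has a density on $Z$ that depends only on $m$ and $\tau_{m+1}$.

Define $\sigma_m(\omega)$ as the law of a uniform choice among the minimizers of $\sum_yL(a,y)(\omega_y+\zeta_y)$, averaged over $\zeta$.

This map is continuous. If two rows of $L$ differ by a nonconstant vector, they tie with probability zero. If they differ by a constant vector, their order is the same throughout $\Omega$. Thus, at each $\omega$, the set of minimizers is almost surely locally constant, and dominated convergence applies.

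Choose the radii in the order $\tau_n,\tau_{n-1},\dots,\tau_1$. Make them small enough that:

1. the absolute values of the perturbation terms in $\alpha^*(\phi)$ sum to at most $r^{-n}/(4n)$;
2. claim (i) holds;
3. for each $m$, adding the last sum in (B.1), with $|T|=m+1$, to the argument of $\sigma_m$ changes its value by at most $1/n$ in total variation.

The third requirement can be met because $\sigma_m$ depends on no radius but $\tau_{m+1}$ and is uniformly continuous on $\Omega$.

By the first requirement, $\alpha^*/\alpha=1+O(1/n)$. So $\alpha^*$ is a prior of full support, and $\hat R$ changes by $O(1/n)$.

Now fix $\phi$ and $1\le m\le n/2$, and condition on all $\xi_U$ with $|U|\le m$. Then $R_{\alpha^*}(\phi,m)$ is an average of $\binom n{m+1}\ge\binom n2$ independent variables in $[0,1]$, one for each $T$ of size $m+1$. Its conditional mean is within $1/n$ of $R_B(\phi,m)$. By Hoeffding's inequality, it deviates from that mean by more than
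$$\sqrt{\frac{n\ln r+\ln 4n}{2\binom n2}}=O(n^{-1/2})$$
with probability at most $r^{-n}/(2n)$. A union bound over $\phi$ and $m$ shows that a suitable $\alpha^*$ exists. QED.

**Proof of Lemma 5.** The families $(\mu_j)$ form a finite product of simplices. Send each family to the set of all families supported on the maximizing pairs for the prior (4.3) that it defines. This set is nonempty and convex. The correspondence has closed graph, because every complaint is continuous in $\alpha$. By Kakutani's (1941) theorem, such a correspondence on a compact convex subset of Euclidean space has a fixed point. QED.

## Appendix C. Proof of Theorem 1

Take the prior of Lemma 5 and fix a large scale $j$. The notation through (C.2) is also used in Appendix D.

Draw $(c,\phi)$ from $\mu_j$ and $g$ uniformly from $H$, and put $\psi=\phi+g$. Let $w_c$ be the probability of complaint $c$, omitting complaints with $w_c=0$. Let $\nu_c$ be the conditional law of $\psi$ given $c$. Write $E_c$ for expectation given $c$, including the randomness of the reduced experiment for $\psi$.

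Put $\Lambda=j^2|G|/|H|$. By (4.2) and (4.3),
$$w_c\nu_c\le\Lambda\alpha,\qquad\ln\Lambda=j^{o(1)}. \tag{C.1}$$

Let $p_u$ and $p^c_u$ be the conditional distributions of the output at $q$, given $(F_u,q)$, under $\alpha$ and $\nu_c$ respectively. Put
$$K^c_u=\mathrm{KL}(p^c_u\,\|\,p_u).$$
Let $\ell_{c,u}$ be the least expected cost under $\nu_c$ of any algorithm using $F_u$. It is attained by acting optimally for $p^c_u$.

Given $F_u$, the inputs $q$ and $x_{u+1}$ have the same law. By the chain rule, $\sum_uE_cK^c_u$ is therefore the relative entropy between the marginals of $\nu_c$ and $\alpha$ on $\mathbf X'$. By (C.1) this is at most $\ln(\Lambda/w_c)$. Since there are $2^{O(j)}$ complaints,
$$\sum_cw_c\sum_uE_cK^c_u=O(j). \tag{C.2}$$

Consider a complaint $c$ with size $t$. We bound its two terms separately.

*The first term.* Lemma 2(i) moves this term to the reduced experiment, at a price of $O(1/s)$. There $B$ guesses $\sigma_t(r^{u-t}\alpha(F_u,q,\cdot))$, which is within $1/n$ of optimal for $p_u$. Under $p^c_u$, its excess cost is therefore at most
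$$\|p_u-p^c_u\|_1+1/n\le\sqrt{2K^c_u}+1/n,$$
by Pinsker's inequality. Likewise, the minimal expected cost under $p_u$ exceeds that under $p^c_u$ by at most $\sqrt{2K^c_u}$. Hence both $E_cR_B(\phi,t)$ and $E_c\hat R_\alpha(\phi,t)$ are at most
$$\sum_ua^t_u\big(\ell_{c,u}+E_c\sqrt{2K^c_u}\big)+O(1/s). \tag{C.3}$$

*The second term.* For types (a) and (b), Lemma 3 gives
$$\sum_ua^t_u\ell_{c,u}\le E_cb(\phi,t)+O(\sqrt{js/k}+1/s).$$
For type (c), form $\tilde d$ as in Lemma 2(ii) and run $B$ on its first $m$ examples. This is an algorithm using only $F_u$. By Lemma 2(ii) and (A.2),
$$\sum_ua^t_u\ell_{c,u}\le E_cR_B(\phi,m)+O(1/s).$$

Combine these bounds with (C.3) and average over $c$. Jensen's inequality, (C.2) and $\max_ua^t_u=O(s^{-1/2})$ show that the average complaint is at most
$$O\big(j^{1/2}s^{-1/4}+\sqrt{js/k}+1/s\big)=O(j^{-(\kappa-3)/6}),$$
since $s=\lceil j^{2\kappa/3}\rceil$ and $k=\lceil j^\kappa\rceil$.

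By Lemma 5, the average complaint equals the maximum over all complaints and targets at scale $j$. Finally, replace $\alpha$ by the prior $\alpha^*$ of Lemma 4. The additional error $O(n^{-1/2})$ is absorbed in $\varepsilon_t$. QED.

## Appendix D. Proof of Theorem 2

The bound (C.2) is too weak here, because the masks are much smaller. We split according to whether the data make a complaint likely. Once they do, little remains to be learned about that complaint. While they do not, any change in the Bayesian's prediction can be charged to the much larger mass of $\alpha$.

Only complaints of type (a) occur, so index them by $t$. Put
$$\rho^t_u=\frac{w_t\nu_t(F_u)}{\Lambda\alpha(F_u)}\le1,\qquad\delta=\frac1{\Lambda k^3},$$
where $\nu_t(F_u)$ and $\alpha(F_u)$ are the probabilities of agreeing with $F_u$.

Draw $t$ with probability $w_t$. Given $t$, independently draw $u$ from $a^t$ and $v$ uniformly from the integers in $[t-k/2,\,t-k/4]$. Then $v\le u$. Let $E$ denote expectation over these choices and over $E_t$.

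By Lemma 2(i), $E\,R_\alpha(\phi,t)$ is within $O(1/s)$ of $E\,\mathrm{cost}(p_u)$.

Given $t$ and $(F_u,q)$, the excess Brier cost of $p_u$ over the optimal prediction $p^t_u$ is
$$\tfrac12\|p_u-p^t_u\|_2^2\le K^t_u.$$
That optimal prediction is at least as good as $p_v$. Also, the Brier loss is $\sqrt2$-Lipschitz in the prediction. Using the first comparison when $\rho^t_u\ge\delta$, and the second otherwise,
$$E\,\mathrm{cost}(p_u)\le E\,\mathrm{cost}(p_v)+E\big[1_{\rho^t_u\ge\delta}K^t_u\big]+\sqrt2\,E\big[1_{\rho^t_u<\delta}\|p_u-p_v\|_2\big]. \tag{D.1}$$

*The first term.* It is at most $E[\ell_{t,v}+K^t_v]$. By Lemma 3 and (C.2), this is at most
$$E\,b(\phi,t)+O(\sqrt{js/k}+1/s+j/k).$$

*The second term.* Fix $t$. Under $\nu_t$,
$$E_t[\ln\rho^t_{i+1}-\ln\rho^t_i\mid F_i]=E_t[K^t_i\mid F_i]\ge0.$$
Sum this identity from the first $i$ at which $\rho^t_i\ge\delta$, which is a stopping time. The sum telescopes, and $\rho^t_i\le1$ throughout. Hence
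$$\sum_iE_t\big[1_{\rho^t_i\ge\delta}K^t_i\big]\le\ln(1/\delta)=j^{o(1)}.$$
Averaging over $u$ bounds the second term by $j^{o(1)}s^{-1/2}$.

*The third term.* When the target is drawn from $\alpha$, the sequence $p_i$ is a martingale with respect to $(F_i,q)$. Its mean squared increments $\Delta_i=E_\alpha\|p_{i+1}-p_i\|_2^2$ sum to at most 1.

On the event $\rho^t_u<\delta$ we have $w_t\nu_t(F_u)\le\Lambda\delta\,\alpha(F_u)$. So for fixed $t,u,v$,
$$w_tE_t\big[1_{\rho^t_u<\delta}\|p_u-p_v\|_2^2\big]\le\Lambda\delta\,E_\alpha\|p_u-p_v\|_2^2\le\Lambda\delta\sum_{i=t-k}^{t-1}\Delta_i.$$
Average over $u,v$ and sum over $t$. Each $\Delta_i$ occurs at most $k$ times, so the total is at most $\Lambda\delta k=k^{-2}$. By Cauchy–Schwarz, the third term is $O(1/k)$.

With $s=\lceil j^{(\kappa-1)/2}\rceil$, the average complaint is therefore at most $j^{-(\kappa-1)/4+o(1)}$. This is $O(j^{-(\kappa-1)/5})$, and Lemma 5 completes the proof. QED.

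## Appendix E. Miscellaneous Proofs

**Proof of Corollary 1.** Let $k=\lceil(\log t)^\kappa\rceil$. Replace each $A\in\mathcal A_t$ by a padded algorithm. It takes $t-k$ examples, adds $k$ fresh random inputs with uniform outputs, shuffles, and runs $A$. The test input is among the added inputs with probability $O(k/n)$.

Otherwise, condition on the test input and the $t$ shuffled inputs. The outputs have their correct product law, except on a uniformly random $k$-subset $S$, where they are uniform. Let $S'$ be an independent copy of $S$. Since $\sum_yr^{-2}/f(x,y)\le\sqrt t$, the chi-square divergence from the correct law satisfies
$$1+\chi^2\le E\,t^{|S\cap S'|/2}\le(1+k/\sqrt t)^k.$$
The last step is Hoeffding's comparison with sampling with replacement. Padding therefore changes the expected cost by $O(kt^{-1/4})$. Apply Theorem 1 to the padded rivals. QED.

**Proof of Corollary 2.** Divide $[0,1]$ into $n$ equal cells. For each rival, each size at most $M$ and each sequence of outputs, average the guess probabilities over products of cells. These finitely many functions converge in $L^1$ as $n\to\infty$. The expected costs therefore converge uniformly over targets.

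With probability $1-O(M^2/n)$, all training and test inputs lie in distinct cells. On that event we are in the setting of Section 3, with the cells as inputs and the cell averages as a noisy target. Apply Theorem 1 with $n$ sufficiently large, and regard its prior as a prior over step functions. QED.

In the last two proofs we compute with independent inputs. The input spaces are exponentially large, so conditioning on distinct inputs changes probabilities by $o(1)$.

**Proof of Theorem 3.** Put $m=t-\lfloor\frac12\log t\rfloor$, $D=m-\lfloor\frac14\log t\rfloor$ and $\mathbf X=(\mathbb F_2^D)^t$. Consider the $N=t(2^D-1)$ targets that are nonzero linear functions of a single block.

Rival $i$ solves the linear equations for block $i$. On a target that depends on that block, it fails only if its $m$ inputs do not span the block. This has probability at most $2^{D-m}=o(1)$.

Two distinct targets agree at a random input with probability $1/2$. So, for a uniformly chosen target, the law of $t+1$ labeled inputs has chi-square divergence at most
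$$2^{t+1}/N=O(t^{-1/4})$$
from the law with independent uniform outputs. Thus $A'$ has average error at least chance minus $o(1)$, and some target attains this. QED.

**Proof of Theorem 4.** Let the inputs be pairs $(z,z')$ of vectors in $\mathbb F_2^{m+1}$. Let $\nu$ be the law of a uniformly random linear function of $z$, and $\nu'$ that of a uniformly random linear function of $z'$. Let $A$ be Bayes-optimal for $\nu$ at size $m$, and for $\nu'$ at size $m+1$.

Under either law, the test output is either determined by the data or uniform. Hence any algorithm's average excess error over $A$ is the probability that the output is determined and the algorithm gets it wrong. Let $\epsilon$ and $\epsilon'$ be these excesses for the Bayes-optimal algorithm of $\alpha$, under $(\nu,m)$ and $(\nu',m+1)$ respectively.

Consider the following event concerning $m+1$ training inputs and $q$:

- $z_1,\dots,z_m$ are linearly independent, and $z_q=\sum_{i\le m}\lambda_iz_i$;
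- $z'_1,\dots,z'_{m+1}$ are linearly independent, and $z'_q=\sum_{i\le m}\lambda'_iz'_i$;
- $\lambda\ne\lambda'$.

Its probability tends to $\frac12\prod_{i\ge1}(1-2^{-i})^2>0.04$.

On this event, the first $m$ outputs $y$ are uniform under $\nu$, and all $m+1$ outputs are uniform under $\nu'$. For half of the vectors $y$, the two determined answers $\langle\lambda,y\rangle$ and $\langle\lambda',y\rangle$ differ. Fix such a $y$, with corresponding training set $d$ of size $m$, and put
$$\Gamma=\alpha(d,q,\langle\lambda,y\rangle)-\alpha(d,q,\langle\lambda',y\rangle).$$
Define $\Gamma_0$ and $\Gamma_1$ in the same way after appending the next input with output 0 or 1. Then $\Gamma=\Gamma_0+\Gamma_1$. There are three cases.

- If some $\Gamma_i>0$, the corresponding guess at size $m+1$ is wrong under $\nu'$.
- If $\Gamma<0$, the guess at size $m$ is wrong under $\nu$.
- Otherwise all three quantities vanish, and all three guesses are coin tosses.

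In every case the three error probabilities sum to at least 1. Therefore $\epsilon+2\epsilon'\ge0.02$, and one of the two excesses is at least $1/150$. Some target attains that average. QED.
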